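# Depth-bounded Common Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common knowledge is an infinite hierarchy of nested knowledge, of which an agent of finite depth can examine only an initial segment. We extend Arthaud and Rinard's depth-bounded epistemic logic with a modal operator $C_a\varphi$, which says that agent $a$ knows every level of the hierarchy that it is deep enough to consider. There are finitely many agents, at least two, and depths are finite but not bounded in advance.

If agents may be uncertain about each other's depths, the sets of depths described by formulas are exactly the recursively enumerable sets. The logic then has no recursive axiomatization, even when every agent knows its own depth. If all agents share one commonly known depth, the satisfiability of a formula at large depths depends only on parity, and the logic is decidable. As a consequence, one can decide whether a classical law of common knowledge remains valid for mutual knowledge of every finite order.

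Finally, adding ideal common knowledge makes satisfiability $\Sigma^1_1$-complete in the first case and $\Sigma^0_1$-complete in the second.

## 1 Introduction

Epistemic logic explains coordination through common knowledge: everyone knows a fact, everyone knows that everyone knows it, and so on without end [6]. This hierarchy is a main reason to study agents of limited depth. A finite reasoner cannot check all of its levels [5], no finite level replaces it for ideal agents [19], and people nevertheless act on a few levels as if they had them all [4].

Arthaud and Rinard [3] introduced **DBEL**, a logic in which each agent has a depth at each state and knows no formula whose modal depth exceeds it. They give an axiomatization, show that satisfiability is PSPACE-complete, and bound the depth needed in the muddy children puzzle. Their language has no common knowledge. We ask whether axiomatization, decidability and computable depth bounds survive its addition.

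The usual infinite conjunction is false at every state of a **DBEL** model, so we require each agent to know only the levels within its depth (Section 2). For example, $C_a p\wedge\neg C_b p$ says that $p$ is common knowledge as far as $a$ can tell, while $b$ can see a level that it does not know. The **spectrum** of a formula is the set of depths that a given agent can have where the formula holds. A lower bound on the depth needed in some situation is a statement about a spectrum.

Our main result is a dichotomy for spectra (Section 3). It is summarized below, together with its consequences for satisfiability (Section 5). All entries hold for every finite set of at least two agents.

| Depths | Spectra | Satisfiability | With ideal common knowledge |
|---|---|---|---|
| equal and commonly known | eventually of period 2 | decidable | $\Sigma^0_1$-complete |
| each agent knows its own | all r.e. sets | $\Sigma^0_1$-complete | $\Sigma^1_1$-complete |
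| unrestricted | all r.e. sets | $\Sigma^0_1$-complete | $\Sigma^1_1$-complete |

Cutting the hierarchy at a fixed level gives a decidable logic, and so does not cutting it at all [9]. Cutting it at the agents' own uncertain depths gives a logic with no recursive axiomatization, in which the depth that a formula requires has no computable bound (Section 4). The reason is that when two agents disagree about what is common knowledge, the disagreement compares their depths. A few such comparisons turn depths into exact counters.

The decidable case yields a theorem about ordinary **S5**. Given a formula with common knowledge, one can compute the set of all $N$ for which it is valid when common knowledge is read as mutual knowledge of order $N$.

**Related work.** Kaneko and Suzuki [11] bound the nesting of beliefs by a fixed structure. Kets [12] and Strzalecki [20] study type spaces whose players have finite depths and beliefs about other players' depths, and Kets shows that such players can have common belief in some events. These two works concern games rather than decision problems. Truncation as an account of human mutual knowledge is discussed by Clark and Marshall [5]. The guarded form of knowledge that we iterate appears as a proof device in [3].

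With equal depths our operator is a distance modality. Kutz et al. [14] study such modalities with given radii, whereas our radius is unknown and our distances are path lengths in a graph. Unknown bounds often cause undecidability in temporal logic [1] and in timed automata [2]. Fixed points with a bounded number of unfoldings also appear in the countdown $\mu$-calculus [13].

Our proofs borrow the simplicial view of **S5** models [8], McShane's extension formula [16], and termination by well-quasi-ordering [7, 10]. Appendix B encodes counters as delays, in the manner of [2], and uses a budget argument familiar from lossy counter machines [15].

## 2 Depth-bounded common knowledge

Fix a finite set $\mathcal A$ of at least two agents and countably many atoms.

**Definition 1.** The language $\mathcal H^C$ is given by
$$\varphi::=p\mid E_a^n\mid P_a^n\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_a\varphi\mid C_a\varphi\qquad(a\in\mathcal A,\ n\in\mathbb N).$$
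The modal depth $d(\varphi)$ is the maximal nesting of modal operators, with $K_a$ and $C_a$ each counting once. We abbreviate
$$S\psi:=\bigwedge_a\bigl(P_a^{d(\psi)}\to K_a\psi\bigr),\qquad C\psi:=\psi\wedge\bigwedge_aC_a\psi,\qquad \Diamond_a\psi:=P_a^{d(\psi)}\wedge\neg K_a\neg\psi .$$
For Boolean $\psi$, the formula $\psi^{(k)}$ is the conjunction of $\psi$ with a tautology of modal depth $k$.

**Definition 2.** As in [3], a model consists of a set of states, equivalence relations $\sim_a$, a valuation, and depths $d(a,s)\in\mathbb N$. Write $[s]_a$ for the $\sim_a$-class of $s$. At a state $s$:

- $E_a^n$ holds iff $d(a,s)=n$, and $P_a^n$ holds iff $d(a,s)\ge n$;
- $K_a\psi$ holds iff $d(a,s)\ge d(\psi)$ and $\psi$ holds throughout $[s]_a$;
- $C_a\psi$ holds iff $K_aS^n\psi$ holds for every $n\ge0$ with $d(\psi)+n\le d(a,s)$.

Only the last clause is new. The formula $S\psi$ says that everyone who is deep enough knows $\psi$, and $C\psi$ holds iff all the $S^n\psi$ hold. With infinite depths, both $C_a$ and $C$ would be ordinary common knowledge.

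We consider four settings. The **ambiguous** setting allows all models. In the **unambiguous** setting, $s\sim_at$ implies $d(a,s)=d(a,t)$, so each class has a depth. In the **public** setting each agent's depth is constant over the model. In the **uniform** setting all these constants equal one number $N$, which varies from model to model.

**Definition 3.** Fix an agent $b$. The **spectrum** of $\varphi$ in a setting is the set of all $d(b,s)$ such that $(M,s)\models\varphi$ for a model $M$ of that setting.

The **load** $\lambda_\psi(s)$ is the least number $d(\psi)+n$ such that $S^n\psi$ is false at $s$, or $\infty$ if there is none. The load of a class is the least load of its states. A path $s_0\sim_{a_1}s_1\sim_{a_2}\dots\sim_{a_n}s_n$ is **$\psi$-admissible** if $\psi$ is false at $s_n$ and
$$d(a_i,s_{i-1})\ge d(\psi)+n-i\qquad(1\le i\le n).$$

**Lemma 2.1.**

1. $S^n\psi$ is false at $s$ iff a $\psi$-admissible path of length $n$ starts at $s$.
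2. $C_a\psi$ is false at $s$ iff $\lambda_\psi([s]_a)\le d(a,s)$, iff a $\psi$-admissible path starts at $s$ with an $a$-step.
3. If $\psi$ is false at $s$, then $\lambda_\psi(s)=d(\psi)$. Otherwise $\lambda_\psi(s)$ is the minimum of $\lambda_\psi([s]_a)+1$ over the agents $a$ for which $C_a\psi$ is false at $s$.
4. For Boolean $\psi$, we have $\lambda_\psi+k\le\lambda_{\psi^{(k)}}$.

*Proof.* $S^{n+1}\psi$ is false at $s$ iff, for some $a$, we have $d(a,s)\ge d(\psi)+n$ and $S^n\psi$ is false somewhere in $[s]_a$. This gives (1) by induction, and then (2) and (3). For (4), a $\psi^{(k)}$-admissible path is also $\psi$-admissible. ∎

In particular, at a uniform depth $N\ge d(\psi)-1$, the formula $C\psi$ says that $\psi$ holds at all states within $N+1-d(\psi)$ steps.

## 3 Depth spectra

### 3.1 Unambiguous and ambiguous depths settings

**Theorem 3.1.** In both the unambiguous and the ambiguous setting, the spectra of formulas of $\mathcal H^C$ are exactly the recursively enumerable subsets of $\mathbb N$. In the unambiguous setting this remains true if the operators $C_a$ occur only through the group operator $C$.

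Truth in finite models is decidable, so the next proposition shows that all spectra are r.e.

**Proposition 3.2.** If $(M,s)\models\varphi$, then $\varphi$ holds at a state with the same depths as $s$ in a finite model. This model is unambiguous if $M$ is.

*Proof.* For each class $G$, choose a finite set $w(G)\subseteq G$ that contains a state attaining $\lambda_\psi(G)$ for every subformula $\psi$ of $\varphi$. If $\psi$ is false somewhere in $G$, it is false at that state.

Start with a copy of $s$. Whenever a copy of a state $t$ has no $a$-class yet, give it one, consisting of itself and fresh copies of the states in $w([t]_a)$. Copies inherit atoms and depths.

By induction on $\psi$, copies also inherit the truth value and the load of $\psi$. Loads cannot decrease, since admissible paths project to $M$. They cannot increase, by induction on their value using Lemma 2.1(3). The cases of $K_a$ and $C_a$ then follow from the choice of $w$ and Lemma 2.1(2).

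All classes of the new model are finite. Hence for every $\psi$ and $t$ there is a finite set $Y(\psi,t)\ni t$ such that every induced submodel containing it preserves the truth value of $\psi$ at $t$. For $K_a\chi$ and $C_a\chi$, take the union of the $Y(\chi,u)$ over all $u$ within $d(a,t)+1$ steps of $t$. Restrict the model to this set for $\varphi$ at the root. ∎

For the converse we simulate counter machines [17]. A machine reads its control state $q$ and the pattern $\zeta$ of which counters are zero. It then accepts, rejects, or moves to a state $q'$ while adding $\delta_j\in\{-1,0,1\}$ to each counter $j$. Counters stay nonnegative.

A machine is **slow** if each control state has a phase in $\mathbb Z_4$, the initial phase is $0$, every move adds $1$ to the phase, and moves from odd phases change no counter.

Counter values will be stored as depths. The following formula compares two of them:
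$$\mathrm{Le}_{x,y}(r,p,\delta):=K_x\bigl(r\to\neg C_y(\neg p)^{(2-\delta)}\bigr)\ \wedge\ \neg C_x\neg p\ \wedge\ K_y\bigl(r\to(\neg C_y\neg p\wedge C_x\neg p)\bigr).$$

**Lemma 3.3.** Suppose $\mathrm{Le}_{x,y}(r,p,\delta)$ holds at $s$ in any model, and $g\sim_xs\sim_yg'$ with $r$ true at $g$ and $g'$. Then
$$d(x,g')\le d(y,g)+\delta\qquad\text{and}\qquad d(x,s)\ge d(x,g')-1 .$$

*Proof.* Write $\lambda=\lambda_{\neg p}$ and use Lemma 2.1. The first conjunct gives $\lambda([g]_y)\le d(y,g)-2+\delta$. Therefore
$$\lambda([s]_x)\le\lambda(g)\le d(y,g)-1+\delta .$$
The second conjunct gives $\lambda([s]_x)\le d(x,s)$ and $\lambda(s)\le\lambda([s]_x)+1$. The third gives
$$d(x,g')<\lambda(g')\le\lambda(s)+1\le\lambda([s]_x)+2 .$$
Combine this with the two upper bounds on $\lambda([s]_x)$. ∎

Fix a slow machine, an agent $a\ne b$, and the constant $e=12$. We use the control states as atoms, together with atoms $r_j$, $p_{j,\iota}$ and $p'_{j,\iota}$ for each counter $j$ and phase $\iota$. For a control state $q$ of phase $\iota$, let $(x,y)$ be $(a,b)$ if $\iota$ is even and $(b,a)$ otherwise. Put
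$$\theta:=\bigwedge_q\Bigl(q\to\bigvee_\zeta(\mathrm{Zero}_{q,\zeta}\wedge\mathrm{Act}_{q,\zeta})\Bigr).$$
Here $\mathrm{Zero}_{q,\zeta}$ is the conjunction of $K_x(r_j\to E_y^e)$ for the counters that $\zeta$ declares zero and $K_x(r_j\to\neg E_y^e)$ for the others. The formula $\mathrm{Act}_{q,\zeta}$ is $\top$ for acceptance and $\bot$ for rejection. For a move it is
$$\Diamond_yq'\wedge\bigwedge_j\Bigl(\Diamond_yr_j\wedge\mathrm{Le}_{x,y}(r_j,p_{j,\iota},\delta_j)\wedge\mathrm{Le}_{y,x}(r_j,p'_{j,\iota},-\delta_j)\Bigr).$$
Note that $d(\theta)\le5$.

A state $s$ **stores** the configuration $(q,c)$ if $q$ holds at $s$ and, for each $j$, the class $[s]_x$ contains an $r_j$-state $g$ with $d(y,g)=e+c_j$.

**Lemma 3.4.** In any model, suppose $s$ stores $(q,c)$ and satisfies $\theta$. Then $(q,c)$ is not rejecting. If it moves to $(q',c')$, then some $s'\sim_ys$ stores $(q',c')$, and $d(y,s)\ge e-1+\max_jc_j$.

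*Proof.* The true disjunct must be the one for the zero pattern of $c$, so $(q,c)$ does not reject. For a move, $[s]_y$ contains a $q'$-state $s'$ and, for each $j$, an $r_j$-state $g'$. Lemma 3.3, applied in both directions, gives $d(x,g')=e+c_j+\delta_j$. The application to $\mathrm{Le}_{y,x}$ also gives $d(y,s)\ge e+c_j-1$. ∎

**Lemma 3.5.** For every accepting run there is an unambiguous model in which $\theta$ holds everywhere and some state $s_0$, with $d(a,s_0)\ge e$, stores the initial configuration.

*Proof.* Let the run be $(q_i,c^i)$ for $0\le i\le T$. Let $x_i,y_i$ be the agents associated with $q_i$, and put $D_{ij}=e+c^i_j$. The model has three kinds of parts.

- The **hub** $H_i$ is an $x_i$-class of depth $\max_jD_{ij}$. It consists of $s_i$, of $s_{i-1}$ if $i>0$, and of one state $g_{ij}$ for each counter. The atom $q_i$ holds at $s_i$, and $r_j$ holds at $g_{ij}$.
- The **gate** $G_{ij}$ is the $y_i$-class of $g_{ij}$ and has depth $D_{ij}$. Its other members are the first states of tails.
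- For each $i<T$ and each $j$ there are two **tails**, which are paths of fresh states. One starts in $G_{ij}$, has length $D_{i+1,j}-2$, and ends at a $p_{j,i\bmod4}$-state. The other starts in $G_{i+1,j}$, has length $D_{ij}-2$, and ends at a $p'_{j,i\bmod4}$-state.

Consecutive states of a tail form two-element classes with the depth of its gate. These classes alternate between $a$ and $b$, beginning with the agent that does not own the gate. All remaining classes are singletons of depth $0$, and no other atoms hold.

Only the states $s_i$ need checking, and only the $\mathrm{Le}$ conjuncts are not immediate. Let $p=p_{j,i\bmod4}$, $D=D_{i+1,j}$ and $\delta=D-D_{ij}$.

The path from $g_{ij}$ into the $p$-tail of move $i$ and down to its end has length $D-1$. It is $(\neg p)^{(2-\delta)}$-admissible, because $(2-\delta)+(D-2)=D_{ij}$. Prefixing $s_i$ and then $g_{i+1,j}$ gives $\neg p$-admissible paths, since $H_i$ has depth at least $D-1$ and $H_{i+1}$ has depth at least $D$. This verifies the three negated $C$-formulas in $\mathrm{Le}_{x_i,y_i}$.

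It remains to show that $\lambda_{\neg p}(G_{i+1,j})>D$. Every $p$-state ends a tail starting in some $G_{kj}$ with $k\equiv i\pmod4$. Its distance from $G_{i+1,j}$ is
$$|i+1-k|+D_{k+1,j}.\tag{1}$$
For $k=i$ this is $D+1$. Otherwise let $u=|k-i|\ge4$. The machine is slow, so (1) is at least $(u-1)+(D-u/2)\ge D+1$.

The verification of $\mathrm{Le}_{y_i,x_i}$ is the mirror image. ∎

*Proof of Theorem 3.1.* Let $R$ be r.e. Take a machine that accepts $(n,0,\dots,0)$ iff $n+e\in R$ and that does not use counters 2 and 3. Make every move also transfer a unit from counter 2 to counter 3, rejecting instead if counter 2 is empty. Follow every move by an idle move, and record phases.

The resulting machine is slow. From $(n,z,0,\dots,0)$ it stops within $2z$ moves and keeps $c_2+c_3=z$. It accepts for some $z$ iff $n+e\in R$. With $q_0$ its initial state, define
$$\varphi:=r_1\wedge P_b^e\wedge\Diamond_a(r_2\wedge P_b^e)\wedge\bigwedge_{j>2}\Diamond_a(r_j\wedge E_b^e)\wedge\Diamond_a(q_0\wedge CCCC\theta).$$
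If $n+e\in R$, then $\varphi$ holds at the state $g_{01}$ of Lemma 3.5, where $b$ has depth $n+e$.

Conversely, let $\varphi$ hold in any model at a state where $b$ has depth $n+e$. Then some $s_0$ satisfies $CCCC\theta$ and stores $(q_0,(n,z,0,\dots,0))$ for some $z$. Put $h=\lfloor z/2\rfloor+1$.

Suppose Lemma 3.4 has produced a path $s_0,\dots,s_i$ storing the first configurations of the run. Since $\max(c_2,c_3)\ge z/2$, every step of this path is taken by an agent of depth at least $h+10$. Consider a subpath of length at most $h$ and a formula $\chi$ with $d(\chi)\le11$. By Lemma 2.1(1), $C\chi$ at the start of the subpath implies $\chi$ at its end.

As $i\le2z\le4h$, four applications show that $\theta$ holds at $s_i$, so Lemma 3.4 applies again. The run therefore never rejects, and $n+e\in R$.

Thus $\varphi$ has spectrum $R\cap[e,\infty)$ in both settings. Adding a disjunct $E_b^n$ for each $n\in R$ below $e$ gives spectrum $R$.

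It remains to restrict the formula to the group operator. The literals $\neg C_x\psi$ and $C_x\psi$ displayed in $\mathrm{Le}$ occur positively in $\theta$. Replace them, respectively, by
$$\Diamond_x\Bigl(\psi\wedge\neg C\psi\wedge\bigwedge_{x'\ne x}\Diamond_{x'}C\psi\Bigr)\qquad\text{and}\qquad\Diamond_xC\psi .$$
In an unambiguous model, each $C_{x'}\psi$ is constant on $x'$-classes. Hence each replacement implies the original literal, and the new $\theta$ implies the old one. Its modal depth is at most 7, which the argument above allows.

In the model of Lemma 3.5, add a new state $\pi$ to each hub and each gate. If that class belongs to $x$, give $\pi$ an $x'$-class $\{\pi,\pi_{x'}\}$ of depth 4 for every $x'\ne x$. The new states satisfy no atoms, and their other classes are singletons of depth 0.

Distances between old states do not change, and the new states are more than 10 steps from the end of every tail. So for the formulas $\psi$ in question, $C\psi$ holds at each $\pi_{x'}$, and it holds at $\pi$ iff $C_x\psi$ does. The replacements therefore hold wherever the literals were needed. ∎

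### 3.2 Uniform depth setting

**Theorem 3.6.** From $\varphi\in\mathcal H^C$ one can compute a number $N_0$ such that, for $N\ge N_0$, membership of $N$ in the uniform spectrum of $\varphi$ depends only on the parity of $N$. A finite description of the whole spectrum is computable. For two agents, the uniform spectra are exactly the sets that are eventually of period 2.

We prove this for a slightly more general semantics. The **class graph** of an **S5** model has the classes of all agents as vertices. Two classes are adjacent if they belong to different agents and share a state.

Let $\varphi$ have no depth atoms, and fix constants $k(a,\psi)\in\mathbb N$ for all agents $a$ and subformulas $\psi$. In the **$N$-semantics**, $K_a$ is ordinary knowledge. The formula $C_a\psi$ holds at $s$ iff $\psi$ holds throughout every class within distance $N-k(a,\psi)$ of $[s]_a$. The next proposition is proved in Appendix A.

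**Proposition 3.7.** From $\varphi$ and $k$ one can compute $N_0$ such that, for $N\ge N_0$, satisfiability of $\varphi$ in the $N$-semantics depends only on the parity of $N$.

*Proof of Theorem 3.6.* Let $N$ exceed $d(\varphi)$ and all numbers in $\varphi$. The depth atoms then have fixed truth values. By Lemma 2.1, uniform depth $N$ gives the $N$-semantics with $k(a,\psi)=d(\psi)$, so Proposition 3.7 applies. For any single $N$, the formula unfolds into an **S5** formula, whose satisfiability is decidable [9]. Testing all $N\le N_0+1$ determines the spectrum.

For two agents, $C_ap$ says $K_aK_bK_a\cdots p$ with $N+1$ alternating operators of ordinary knowledge. For $N\ge1$, the formula $C_aK_ap$ says the same when $N$ is even. When $N$ is odd, its last two operators merge, and it is strictly weaker. So
$$P_a^1\wedge C_aK_ap\wedge\neg C_ap$$
has the odd numbers as its spectrum. Replacing $K_a$ by $K_b$ gives the positive even numbers. Depth atoms give $\emptyset$, $\mathbb N$ and all finite modifications. ∎

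## 4 Axiomatizations

**Corollary 4.1.** In the unambiguous and in the ambiguous setting:

1. The valid formulas of $\mathcal H^C$ are not r.e., so no recursive proof system is sound and complete.
2. No computable function of a satisfiable formula bounds the least element of its spectrum.

*Proof.* For (1), let $\varphi$ have a $\Sigma^0_1$-complete spectrum $R$. Then $\varphi\to\neg E_b^n$ is valid iff $n\notin R$.

For (2), the proof of Theorem 3.1 computes from a Turing machine a formula with spectrum $\{e+t:\text{the machine halts in exactly }t\text{ steps}\}$. A computable bound would decide halting. ∎

In the uniform setting, by contrast, the valid formulas form a recursive set, and $N_0+1$ bounds the least element of a nonempty spectrum. Proposition 3.7 also has a consequence that does not mention depth-bounded agents.

**Corollary 4.2 (Almost common knowledge).** Let $\varphi$ be a formula of ordinary **S5** with common knowledge among all agents. Let $\varphi[N]$ result from replacing common knowledge by $N$ iterations of "everyone knows". The set of $N$ for which $\varphi[N]$ is valid is eventually of period 2 and can be computed from $\varphi$. In particular, validity for all $N$ and validity for all large $N$ are decidable.

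*Proof.* With $k\equiv1$, the formula $\bigwedge_aC_a\psi$ expresses mutual knowledge of order $N$. Apply Proposition 3.7 to $\neg\varphi$, and test each $N\le N_0+1$. ∎

## 5 Complexity

**Theorem 5.1.** Satisfiability for $\mathcal H^C$ is $\Sigma^0_1$-complete in the unambiguous and ambiguous settings. It is decidable in the uniform setting and, for two agents, in the public setting.

*Proof.* Proposition 3.2 and Theorem 3.1 give the first claim, and Theorem 3.6 gives the uniform case.

Now let two agents have public depths $N_a>N_b$. The case $N_b>N_a$ is symmetric, and equal depths are uniform. Merging consecutive steps of one agent preserves admissibility, so only alternating paths matter. On such a path, the depth condition for an $a$-step follows from the condition for the next $b$-step, if there is one.

Hence the value of $N_a$ is irrelevant once it exceeds $N_b$, $d(\varphi)$ and the numbers in $\varphi$. For large $N_b$ we obtain the $(N_b+1)$-semantics with $k(a,\psi)=d(\psi)$ and $k(b,\psi)=d(\psi)+1$. Proposition 3.7 leaves finitely many pairs $(N_a,N_b)$, and each is an **S5** satisfiability problem. ∎

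To compare bounded with ideal common knowledge, add a modal operator $C^\infty$. The formula $C^\infty\psi$ holds at $s$ iff $\psi$ holds at all states reachable from $s$.

**Theorem 5.2.** With $C^\infty$ added to $\mathcal H^C$, satisfiability is $\Sigma^0_1$-complete in the uniform setting. It is $\Sigma^1_1$-complete in the unambiguous and ambiguous settings.

*Proof.* At each uniform depth, a formula unfolds into the decidable logic of ordinary common knowledge [9]. This gives the $\Sigma^0_1$ upper bound.

In the other two settings, formulas translate into $L_{\omega_1\omega}$, so satisfiable formulas have countable models. Truth is arithmetical in such a model, which gives the $\Sigma^1_1$ upper bound.

The lower bounds are Propositions B.1 and B.2. ∎

**Conclusion.** Whether depth-bounded common knowledge can be axiomatized depends on what agents know about depths. One commonly known depth gives a decidable logic. Uncertainty about other agents' depths rules out every recursive axiomatization, including for extensions of the language by announcements.

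Three questions remain open. We have no elementary bound for the uniform decision procedure. We have not settled the public setting with three or more agents, nor the ambiguous setting with only the group operator $C$.

## A Proof of Proposition 3.7

We first reduce satisfiability to finitely many greatest fixed points. We then compute these fixed points for all large $N$ of one parity at once.

Let $\Phi$ be the set of subformulas of $\varphi$, let $\kappa=\max k$, and assume $N\ge\max(1,\kappa)$. Vectors range over $\{0,\dots,N+1\}^\Phi$, with the maximum norm.

### A.1 Positions and demands

A **type** is a subset $\sigma\subseteq\Phi$ that respects $\neg$ and $\wedge$. A **label** is a triple $X=(a,\mathit{Kn},\mathit{Ck})$ with $\mathit{Ck}\subseteq\mathit{Kn}\subseteq\Phi$. It describes an $a$-class by the formulas $\psi$ for which $K_a\psi$, respectively $C_a\psi$, holds there.

A **position** is a pair $(X,v)$ with $v_\psi=0$ for $\psi\notin\mathit{Kn}$ and $v_\psi>N-k(a,\psi)$ for $\psi\in\mathit{Ck}$.

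A type $\sigma$ is **compatible** with labels $X_a=(a,\mathit{Kn}_a,\mathit{Ck}_a)$, one for each agent, if:

- $\mathit{Kn}_a\subseteq\sigma$;
- for $K_a\psi\in\Phi$, we have $K_a\psi\in\sigma$ iff $\psi\in\mathit{Kn}_a$;
- for $C_a\psi\in\Phi$, we have $C_a\psi\in\sigma$ iff $\psi\in\mathit{Ck}_a$.

Let $U$ be a set of positions. A **simplex in $U$** consists of a type and one vertex $(X_a,v_a)\in U$ for each agent, with compatible labels and with $\|v_a-v_{a'}\|\le1$ for all $a,a'$. A **$U$-step** goes from one vertex of such a simplex to another.

For $U\subseteq U'$, let $F(U,U')$ be the set of positions $((a,\mathit{Kn},\mathit{Ck}),v)\in U$ that meet the following demands.

- **Local demand** for each $\psi\notin\mathit{Kn}$. The position is a vertex of a simplex in $U$ whose type omits $\psi$.
- **Distant demand** for each $\psi\in\mathit{Kn}\setminus\mathit{Ck}$. A walk of at most $N-k(a,\psi)$ steps leads to a position whose set $\mathit{Kn}$ omits $\psi$. Its steps up to number $\lceil N/2\rceil$ are $U$-steps, and any later ones are $U'$-steps.

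The operator $F$ is monotone in $U$. Let $W_0$ be the set of all positions, and let $W_{\ell+1}$ be the greatest $U\subseteq W_\ell$ with $F(U,W_\ell)=U$. Put $\Lambda=4d(\varphi)+1$, which does not depend on $N$.

**Lemma A.1.** $\varphi$ is satisfiable in the $N$-semantics iff it belongs to the type of a simplex in $W_\Lambda$.

*Proof.* Given a model, assign to each class its true label. Let $v_\psi$ be its distance, capped at $N+1$, to the nearest class in which $\psi$ fails somewhere. Every state yields a simplex. The resulting set $U^*$ of positions satisfies $F(U^*,U')=U^*$ for all $U'\supseteq U^*$. So $U^*\subseteq W_\ell$ for all $\ell$.

Conversely, start from the given simplex and assign level $\Lambda$ to its vertices. A vertex of level $\ell\ge1$ will have its position in $W_\ell=F(W_\ell,W_{\ell-1})$. Attach to it a fresh simplex for each local demand and a fresh chain of simplices for each distant demand. Each new simplex is glued at a single existing vertex.

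New vertices get level $\ell$, except those created after step $\lceil N/2\rceil$ of a chain, which get level $\ell-1$. Repeat for all vertices of positive level.

Take the simplices as states, with the valuation given by their types. Two states are $a$-equivalent iff they share their $a$-vertex. The vertices and edges of the simplices then form the class graph.

The height of a vertex is its distance from the initial simplex. Each loss of a level adds at least $N/2$ to the height. So all vertices of height at most $d(\varphi)(N+1)$ have positive level.

We claim that $\psi\in\Phi$ holds at a simplex iff it belongs to its type, provided all its vertices have height at most $(d(\varphi)-d(\psi))(N+1)$. The Boolean cases are immediate.

Let $\psi$ be $K_a\chi$ or $C_a\chi$, and let $P$ be the $a$-vertex. If a vertex $Q$ is within distance $N$ of $P$, then its demands are met, and the induction hypothesis for $\chi$ covers all simplices containing $Q$. Thus $\chi\in\mathit{Kn}(Q)$ iff $\chi$ holds throughout $Q$. Taking $Q=P$ settles $K_a\chi$.

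If $\chi\in\mathit{Ck}(P)$, then the coordinate $v_\chi$ is positive at every $Q$ within distance $N-k(a,\chi)$ of $P$. Hence $\chi\in\mathit{Kn}(Q)$ for all these $Q$, and $C_a\chi$ holds. Otherwise, $P$ itself or the end of the chain attached for $\chi$ refutes $C_a\chi$. ∎

### A.2 Boxes

A **box** is a nonempty product of integer intervals inside $\{0,\dots,N+1\}^\Phi$. We write $B^{+t}$ for the box of vectors within distance $t$ of $B$.

**Lemma A.2.** Let $\rho$ be an integer pseudometric on a finite index set, and let the $B_i$ be boxes. There are $v_i\in B_i$ with $\|v_i-v_j\|\le\rho(i,j)$ for all $i,j$ iff $\operatorname{dist}(B_i,B_j)\le\rho(i,j)$ for all $i,j$.

*Proof.* Necessity is clear. For sufficiency, work in one coordinate, with intervals $[l_i,u_i]$. Put $v_i=\min_j(u_j+\rho(i,j))$. Then $v_i\le u_i$, the hypothesis gives $v_i\ge l_i$, and the triangle inequality gives $|v_i-v_j|\le\rho(i,j)$. ∎

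A **list** is a finite set of pairs $(X,B)$ of a label and a box. It represents the union of the sets $\{X\}\times B$. A list $U$ **refines** $U'$ if each box of $U$ lies in a box of $U'$ with the same label.

A **block** of $U$ consists of a type and one listed pair $(X_a,B_a)$ for each agent, with compatible labels and with boxes pairwise at distance at most 1. Its **faces** are the boxes
$$A_a=B_a\cap\bigcap_{a'\ne a}B_{a'}^{+1}.$$
Every simplex in $U$ has its vectors in the faces of some block. Conversely, by Lemma A.2, every vector of a face extends to a simplex of the block, so $A_a\subseteq A_{a'}^{+1}$. Likewise, two vectors of different faces at distance at most 1 extend to a simplex.

A **link** is a block with two different agents selected. Their faces are its source and target. Lemma A.2, applied along a path, gives the following fact.

> **(Shuttle)** Let $v,u$ lie in selected faces of a link of $U$, with $\|v-u\|\le t$. Let $t$ be odd if the two faces belong to different agents, and even otherwise. Then there is a walk of exactly $t$ $U$-steps from $v$ to $u$, alternating between the selected faces.

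If $U$ refines $U'$, enlarging the boxes turns each link of $U$ into a link of $U'$. We call it a **parent** of the original link. Its faces contain the original faces.

### A.3 Symbolic computation

Fix the parity of $N$, and let endpoints be expressions $\alpha N+\gamma$ with $\alpha,\gamma\in\mathbb Z$. A comparison between two such expressions, or with $N/2$, has the same outcome for all $N$ beyond a computable threshold. Their parities are also determined. So any finite computation with these expressions is correct for all large $N$ of the chosen parity, with a computable threshold. All statements below are meant in this sense.

An expression with values in $[0,N+1]$ is either **small** ($\alpha=0$) or **large** ($\alpha=1$). A box has **margin at most $\beta$** if its small lower endpoints are at most $\beta$ and its large upper endpoints are at least $N-\beta$. Two facts follow directly from the definition.

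- **(M1)** Margin at most $\beta$ is preserved by intersections, and by $B\mapsto B^{+t}$ for small $t$.
- **(M2)** If $t\ge N+1-\beta$, then $B^{+t}$ has margin at most $\beta$ for every box $B$.

The main point is that iterating $F(\cdot,U')$ does not make margins grow without bound.

**Lemma A.3.** For each list $U'$ there is a constant $\beta$, at least the margin of $U'$, with the following property. If $U$ refines $U'$ and has margin at most $\beta$, then one can compute a list for $F(U,U')$ that refines $U$ and has margin at most $\beta$.

*Proof.* Let $m$ be the number of links of $U'$. Consider the finitely many boxes that are intersections of two faces of $U'$, possibly equal. Let $\Delta\ge1$ bound all small distances between such boxes. Choose $\beta$ at least the margin of $U'$ and at least $\kappa+2+2m(\Delta+1)$.

By (M1), it suffices to treat one label $X$ and one demand. We must describe the vectors meeting that demand as a finite union of boxes of margin at most $\beta$. For a local demand, take the faces labelled $X$ in the blocks of $U$ whose type omits $\psi$. Now consider a distant demand for $\psi$.

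*Routes and schedules.* A **route** is a sequence of links $L_1,\dots,L_n$ together with an index $1\le h\le n$. Its head $L_1,\dots,L_h$ consists of links of $U$, and its remaining links belong to $U'$. The first source has label $X$, each target has the label of the next source, and the set $\mathit{Kn}$ of the last target omits $\psi$. We also require the junctions
$$Z_0=\operatorname{source}(L_1),\qquad Z_i=\operatorname{target}(L_i)\cap\operatorname{source}(L_{i+1}),\qquad Z_n=\operatorname{target}(L_n)$$
to be nonempty.

A **schedule** is a sequence $0=t_0<t_1<\dots<t_n\le N-k(a,\psi)$ such that:

- $t_i\equiv i\pmod2$;
- $\operatorname{dist}(Z_i,Z_j)\le t_j-t_i$ for $1\le i<j\le n$;
- $t_h\ge N/2$ if $h<n$.

The route and schedule **serve** the vectors in $\bigcap_iZ_i^{+t_i}$.

A served vector meets the demand. Indeed, Lemma A.2 supplies vectors in the junctions at the scheduled times, and (Shuttle) joins them. Conversely, a walk meeting the demand gives a route that serves its first vector, with $t_i=i$.

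*The latest schedule.* Given a route, let $t_n$ be the largest allowed value of the right parity. For $i=n-1,\dots,1$, let $t_i$ be the largest integer of the parity of $i$ such that
$$t_i\le t_j-\max\bigl(1,\operatorname{dist}(Z_i,Z_j)\bigr)\quad\text{for all }j>i.\tag{2}$$
This sequence dominates every schedule. If the route has any schedule, this sequence is one, and it serves every vector that another schedule serves.

*Finitely many routes suffice.* For a served vector $v$, choose a serving route with $h$ minimal and then $n$ minimal. Give it its latest schedule.

Suppose $L_i=L_j$, where $i<j$ have the same parity and lie both inside or both outside the head. Deleting $L_{i+1},\dots,L_j$ and $t_i,\dots,t_{j-1}$ leaves a route that serves $v$, contradicting minimality. So there is no such repetition. Only finitely many routes have this property, and they satisfy $n-h\le2m$.

Moreover, $t_{h-1}$ is small. Otherwise $t_{h-1}\ge N/2$, and replacing $L_h$ by a parent would give a serving route with a shorter head.

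We enumerate the routes without such repetitions whose latest schedule exists and has $t_{h-1}$ small. For each of them we give a box of margin at most $\beta$ that contains all vectors it serves, and all of whose vectors meet the demand. Empty intersections are discarded.

*Bounding the margin.* For $i<h$, the box $Z_i^{+t_i}$ has margin at most $\beta$ by (M1). If $h=n$, then $t_n\ge N-\kappa-1$, and (M2) shows that the served box itself will do.

Let $h<n$, so that $t_h,\dots,t_n$ are large. The junction $Z_h$ still depends on $U$, and we remove this dependence. Take a parent $\hat L$ of $L_h$ and put
$$\hat Z=\operatorname{target}(\hat L)\cap\operatorname{source}(L_{h+1})\supseteq Z_h .$$
Define $\hat t\ge t_h$ by (2) for $i=h$, with $\hat Z$ in place of $Z_h$. Set
$$B^*=\hat Z^{+\hat t}\cap\bigcap_{i\ne h}Z_i^{+t_i}.$$
This box contains all served vectors.

The distances among $\hat Z,Z_{h+1},\dots,Z_n$ are at most $t_n-t_h$. They are therefore small, and so at most $\Delta$. By (2), each of $\hat t,t_{h+1},\dots,t_n$ is at least
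$$N-\kappa-1-2m(\Delta+1)\ge N+1-\beta .$$
By (M1) and (M2), $B^*$ has margin at most $\beta$.

Finally, let $v\in B^*$ and $A=\operatorname{target}(L_h)$. Apply Lemma A.2 to $\{v\}$ at time 0, to $Z_i$ at time $t_i$ for $i\ne0,h$, to $A$ at time $t_h$, and to $\hat Z$ at time $\hat t$.

Since $Z_{h-1}\subseteq A^{+1}$, we have $\operatorname{dist}(v,A)\le t_{h-1}+1\le t_h$. The other conditions on $v$ hold because $v\in B^*$. The remaining conditions follow from $Z_h\subseteq A\cap\hat Z$, the original schedule, and the definition of $\hat t$.

Join the chosen vectors by (Shuttle), using $\hat L$ for the even number of steps between $t_h$ and $\hat t$. The first $t_h\ge N/2$ steps are $U$-steps, so $v$ meets the demand. ∎

*Proof of Proposition 3.7.* The set $W_0$ has an evident list. Given a list $U'$ for $W_\ell$, use Lemma A.3 to compute $U_0=U'$ and $U_{i+1}=F(U_i,U')$. All these lists have margin at most $\beta$.

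Their upper endpoints lie in the chain
$$0<1<2<\dots<N-\beta<\dots<N+1,$$
which, as a chain of expressions, is a well-order. Symmetrically, their lower endpoints are well-ordered by $\ge$. By Dickson's lemma, labelled boxes of margin at most $\beta$ are well-quasi-ordered by inclusion. By Higman's lemma [10], finite lists of them are well-quasi-ordered by refinement.

The computation therefore reaches $i<i'$ such that $U_i$ refines $U_{i'}$, and it can detect this. For large $N$ we then have
$$U_i\subseteq U_{i'}\subseteq U_{i+1}\subseteq U_i .$$
So $U_i$ is a fixed point of $F(\cdot,U')$. By monotonicity it is the greatest one, namely $W_{\ell+1}$.

After $\Lambda$ such rounds, test whether $W_\Lambda$ has a block whose type contains $\varphi$. By Lemma A.1, this decides satisfiability for all $N$ of the chosen parity beyond the threshold of this finite computation. Run the procedure for both parities and take the larger threshold. ∎

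## B Proofs for Section 5

**Proposition B.1.** With $C^\infty$, satisfiability in the uniform setting is $\Sigma^0_1$-hard.

*Proof.* Given a counter machine $T$, build a machine $T'$ with two more counters, *store* and *spent*. It alternates between two stages.

In the first stage it empties all other counters into *store*. In the second it simulates $T$ from its initial state until $T$ halts. Increments are taken from *store* and decrements are returned to it. Each simulated move also transfers a unit from *store* to *spent*. The machine rejects if it needs a unit and *store* is empty.

Every move of $T'$ preserves the sum of the counters, and every stage is finite. If $T$ halts from zero counters, then $T'$ has a periodic run. Conversely, an infinite run of $T'$ from any configuration contains a complete first stage followed by a complete second stage, so $T$ halts. Add phases in $\mathbb Z_4$ to the control states of $T'$.

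For Boolean $\psi$ and $\delta\in\{-1,0,1\}$, write $\Box\psi=\bigwedge_xK_x\psi$ and $B_\delta\psi=C\psi^{(1-\delta)}$. At uniform depth $N\ge1$, the formula $B_\delta\psi$ says that $\psi$ holds within $N+\delta$ steps.

Use atoms $f_{j,\iota,\delta}$ for counters $j$ and phases $\iota$, and put $f_{j,\iota}=\bigvee_\delta f_{j,\iota,\delta}$. Let $\eta$ be the conjunction of the following.

1. For each $j$, exactly one $f_{j,\iota,\delta}$ holds.
2. $f_{j,\iota,\delta}\to\Box(f_{j,\iota,\delta}\vee f_{j,\iota-1}\vee f_{j,\iota+1})$.
3. $(f_{j,\iota}\wedge\neg\Box\neg f_{j,\iota+1,\delta})\to B_\delta\neg f_{j,\iota+2}$.
4. For each control state $q$ of phase $\iota$,
$$q\to\bigwedge_j\bigl(f_{j,\iota}\wedge B_0\neg f_{j,\iota+2}\bigr)\wedge\bigvee_\zeta\Bigl(\mathrm{Test}_\zeta\wedge\neg B_0\neg\bigl(q'\wedge\textstyle\bigwedge_jf_{j,\iota+1,\delta_j}\bigr)\Bigr).$$

In clause 4, $\zeta$ ranges over the zero patterns on which $q$ has a move $(q',\delta)$. The formula $\mathrm{Test}_\zeta$ says that $\neg\Box\neg f_{j,\iota+1}$ holds exactly for the counters that $\zeta$ declares zero. We show that $P_a^1\wedge\bigvee_qq\wedge C^\infty\eta$ is uniformly satisfiable iff $T$ halts.

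Suppose it has a model of depth $N$. At a reachable $q$-state $s$ of phase $\iota$, let $c_j(s)+1$ be the distance to the nearest $f_{j,\iota+1}$-state. Clause 4 selects the move for the configuration $(q,c(s))$. It gives a path of length at most $N$ to a $q'$-state $s'$ that satisfies every $f_{j,\iota+1,\delta_j}$. In particular, $c_j(s)<N$.

Let $w$ be the last state on this path at which $f_{j,\iota+1,\delta_j}$ fails. It is within $N-c_j(s)$ steps of $s'$. By clauses 2 and 4 it satisfies $f_{j,\iota}$. Clause 3 now gives
$$N+\delta_j<N-c_j(s)+c_j(s')+1,$$
that is, $c_j(s')\ge c_j(s)+\delta_j$.

Iterate this step. The sum of the $c_j$ never decreases and is bounded, so eventually all these inequalities are equalities. Thus $T'$ has an infinite run, and $T$ halts.

Conversely, index a periodic run $(q_i,c^i)$ by $i\in\mathbb Z$, with $q_i$ of phase $i\bmod4$. Choose $N$ larger than 3 and than all counter values. Take $\mathbb Z$ as the set of states, with the pairs $\{t,t+1\}$ alternately $a$-classes and $b$-classes. Other agents have singleton classes.

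Make $q_i$ true at $iN$. Make $f_{j,i+1,\delta}$, where $\delta=c_j^{i+1}-c_j^i$, true on the interval
$$\bigl(iN+c^i_j,\ (i+1)N+c_j^{i+1}\bigr].$$
This interval has $N+\delta$ states, and clauses 1–4 hold everywhere. ∎

**Proposition B.2.** With $C^\infty$, satisfiability in the unambiguous and ambiguous settings is $\Sigma^1_1$-hard.

*Proof.* It is $\Sigma^1_1$-complete to decide whether a recursive tree of finite sequences of natural numbers has an infinite branch [18]. Given such a tree, build a slow machine that works in rounds.

A round begins with an arbitrary number in counter 2. The machine counts this number down to zero and appends it to a sequence coded in the other counters. It rejects if the sequence is not in the tree.

Otherwise it **pauses**, using separate control states that ignore counter 2. The pause lasts more than $e+\mu$ moves, where $\mu$ is the largest counter value during the pause. To achieve this, move each other counter to a spare one and back, and then idle for $e+1$ moves. The move that ends the pause starts the next round.

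Modify the formula $\theta$ of Section 3.1 in three ways.

- Omit counter 2 from the zero tests of pause states.
- Omit the conjuncts for $j=2$ from all moves into, within and out of a pause.
- Add $\Diamond_y(r_2\wedge P_x^e)$ to the moves that end a pause.

Consider the formula
$$q_0\wedge\Diamond_a(r_2\wedge P_b^e)\wedge\bigwedge_{j\ne2}\Diamond_a(r_j\wedge E_b^e)\wedge C^\infty\theta .$$
In any model of it, the argument of Lemma 3.4 yields an infinite run, and hence an infinite branch.

Conversely, an infinite branch gives an infinite run. Apply the construction of Lemma 3.5 to it, omitting the gates for counter 2 during pauses and the tails of the omitted conjuncts.

The verification changes in only one place. The lower bound on (1) may fail for counter 2 when the gate and the tail lie in different rounds. But a path between them crosses every hub of some pause. The first such hub has depth at most $e+\mu$, and more than $e+\mu$ steps remain after it. The path is therefore not admissible and does not affect the load. So the formula has an unambiguous model. ∎
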